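\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\title{A Two-Moment Proof of the Memory Lifetime Theorem for a Network
with Binary Synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\section*{Abstract}
A network of binary neurons and binary synapses learns one stimulus and then
receives random stimuli which gradually erase it. Helson proved a lower bound
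on the time during which a threshold on the synaptic current recovers the
response of a neuron to the learnt stimulus, with a prescribed probability of
error. We give a short proof of this theorem, using only the correlation of
two synapses and Chebyshev's inequality. The idea is to centre the current at
a product of independent random factors instead of at its mean. The
correlation that remains never exceeds its equilibrium value. The resulting
bound holds at finite size, and one presentation of the stimulus is enough.
When the depression probabilities are proportional to the coding level $f$,
it improves the known order $1/f^2$ by a logarithmic factor. We also recover
Helson's closed formulas.

\section{Introduction}

In the model of \cite{AF}, every stimulus overwrites a few binary synapses at
random, so that new memories slowly replace old ones. Amit and Fusi measured
what is left of a stimulus by the signal-to-noise ratio of the synaptic
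current. They found a capacity of order $1/f^2$ when the coding level $f$ is
small and the depression probabilities are proportional to it. Later work
turned to probabilities of retrieval. \cite{RAA} and \cite{AH} evaluated them
by a Gaussian approximation, the second paper with particular attention to
the covariances between synapses. \cite{DAB} treated the synapses as
independent.

\cite{H} bounded the probability of error without such approximations. His
Theorem~3.15 treats fixed plasticity parameters, and his Theorem~3.18 treats
vanishing depression probabilities. The proof describes the whole law of the
current. It shows that Binomial mixtures are preserved by the dynamics, that
the induced operator on mixing distributions is a contraction, and that it
preserves stochastic order. It then locates the supports of these
distributions and applies Chebyshev's and Chernoff's inequalities. For
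vanishing depression, four cases are examined in turn. We know of no other
proof of these theorems.

We show here that two moments are enough, provided that they are taken around
the right quantity. Given the responses of a neuron to the later stimuli, each
of its synapses escapes overwriting up to time $t$ with a probability $\Pi_t$
which is a product of independent factors. We subtract a suitable multiple of
$\Pi_t$ from each weight. The correlation of two weights then obeys exactly
the same recursion as at equilibrium (Lemma~\ref{lem:pair}). Consequently the
current is an affine function of $\Pi_t$, up to an error which is small in
mean square at all times (Proposition~\ref{prop:L2}). The lifetime follows by
Chebyshev's inequality (Theorems~\ref{thm:finite} and~\ref{thm:main}).

The ingredients have precedents. Moment computations for this model go back
to \cite{AF} and \cite{AH}, and our constants $\mu$ and $\sigma^2$ are the
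mean and variance of the invariant mixing distribution in \cite{H}. Splitting
the solution of a random affine recursion into a product and a remainder is
classical, see \cite{DF}. Our contribution is to apply this splitting to the
binary weights themselves, which makes the law of the current unnecessary.

Section~\ref{sec:model} recalls the model and the statement to be proved.
Section~\ref{sec:results} contains the complete proof, followed by a
comparison with the explicit bounds of \cite{H}. Section~\ref{sec:discussion}
discusses the scope of the method. Appendix~\ref{app} serves only for the
comparison.

\section{The model and the estimator}\label{sec:model}
The setting is that of \cite{H}. We write $q_{01},q_{10}$ for his
$q_{01}^-,q_{10}^-$, and $\wedge,\vee$ for minimum and maximum.

\subsection{The neural network and the protocol}
There are $N+1$ neurons, with $N\ge2$. A random stimulus
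$\xi_t\in\{0,1\}^{N+1}$ has independent Bernoulli coordinates of parameter
$f\in(0,1)$. We observe neuron $1$, and write $J_t^j\in\{0,1\}$ for the weight
at time $t$ of the synapse that it receives from neuron $j\ge2$. Let
$q^+,q_{01}\in(0,1]$ and $q_{10}\in[0,1]$. Between times $t$ and $t+1$, this
weight is overwritten
\begin{itemize}
\item by $1$ with probability $q^+$, if $(\xi_t^1,\xi_t^j)=(1,1)$,
\item by $0$ with probability $q_{01}$, if $(\xi_t^1,\xi_t^j)=(0,1)$,
\item by $0$ with probability $q_{10}$, if $(\xi_t^1,\xi_t^j)=(1,0)$,
\end{itemize}
and is otherwise left unchanged. The coins used for different synapses and
different steps are independent. Under independent random stimuli every
synapse is eventually overwritten. The weights therefore have a unique
invariant law, that of the last values written during an infinite past.

The stimulus to be learnt, $\xi_0$, is presented $r\ge1$ times, at
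$t=-r+1,\dots,0$. It is followed by independent random stimuli
$\xi_1,\xi_2,\dots$

\subsection{Presentation of the estimator}
The current that $\xi_0$ would produce in neuron $1$ at time $t\ge1$ is
\[
h_t=\sum_{j=2}^{N+1}\xi_0^jJ_t^j .
\]
We estimate $\xi_0^1$ by $1$ if $h_t>\theta$ and by $0$ otherwise. Write
$\PP_y$ and $\E_y$ for probability and expectation given $\xi_0^1=y$. The two
probabilities of error are
\[
p_e^0(t,\theta)=\PP_0(h_t>\theta),\qquad p_e^1(t,\theta)=\PP_1(h_t\le\theta),
\]
and the memory lifetime at level $\delta\in(0,1)$ is
\[
t_*=\max_{\theta\in\{0,\dots,N\}}\
\inf\{t\ge1:\ p_e^0(t,\theta)\vee p_e^1(t,\theta)\ge\delta\}.
\]

\begin{assumption}\hspace{1em}
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The weights at time $-r+1$ have the invariant law and are
independent of $\xi_0,\xi_1,\dots$
\item\label{A2} As $N\to\infty$, $q^+$ is fixed, $f\to0$ and $Nf\to\infty$.
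\item\label{A3} Both $q_{01}=a_Nf$ and $q_{10}=b_Nf$ tend to $0$, and
$\liminf(a_N+b_N)>0$.
\end{enumerate}
\end{assumption}
We assume \ref{A1} throughout. Conditions \ref{A1} and \ref{A2} correspond to
Assumptions~2.6.1 and~2.6.2 of \cite{H}, while \ref{A3} is weaker than his
Assumption~2.6.3.

\subsubsection*{Main Results (informal)}
\textit{Let the depression probabilities be fixed or satisfy \ref{A3}, and
assume \ref{A2}. For every $\delta\in(0,1)$, every $r\ge1$ and all large $N$,
one threshold, independent of $r$, keeps both errors below $\delta$ from time
$1$ to an explicit time $T$. This time is at least of order $1/f$. Under
\ref{A3} with $a_N$ and $b_N$ bounded, it is at least of order
$f^{-2}\log(Nf\wedge f^{-1})$.}

\begin{notation}
We put $n=Nf$, $m=1-(1-q^+)^r$ and
\begin{gather*}
\Lambda_0=1-fq_{01},\qquad \Lambda_1=1-fq^+-(1-f)q_{10},\qquad
\lambda_i=(1-f)\Lambda_0^i+f\Lambda_1^i,\\
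\mu=\frac{fq^+}{fq^++(1-f)(q_{01}+q_{10})},\qquad
\sigma^2=\frac{f(1-f)(q_{01}\mu)^2}{1-\lambda_2},\qquad
\eps=\sqrt{\frac1n+\sigma^2}.
\end{gather*}
\end{notation}
Both $\Lambda_0$ and $\Lambda_1$ lie in $[0,1)$, and we agree that $0^0=1$.
Since $1-\lambda_2\ge(1-f)(1-\Lambda_0)=(1-f)fq_{01}$, we have
\begin{equation}\label{eq:sigma}
\sigma^2\le q_{01}\mu^2\le\frac f{1-f}.
\end{equation}

\section{Results}\label{sec:results}
We first approximate the current in mean square, and then deduce the lifetime.

\subsection{A random centring}
Fix $y\in\{0,1\}$ and work under $\PP_y$. Define
\[
\Pi_t=\prod_{u=1}^{t-1}\Lambda_{\xi_u^1},\qquad
s_1=m(1-\mu),\qquad s_0=-\big(1-(1-q_{01})^r\big)\mu .
\]
Let $X_t^j$ be the weight that synapse $j$ would have if $\xi_0^j$ were
replaced by $1$ during learning, everything else being unchanged. Then
$h_t=\sum_j\xi_0^jX_t^j$, and $(\xi_0^j)_{j\ge2}$ is independent of the pair
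of processes $(X,\Pi)$.

\begin{lemma}\label{lem:pair}
Let $Z_t^j=X_t^j-\mu-s_y\Pi_t$. For all $t\ge1$ and $j\ne k$,
\[
\E_y Z_t^j=0\qquad\text{and}\qquad \E_y[Z_t^jZ_t^k]\le\sigma^2 .
\]
\end{lemma}
\begin{proof}
Consider a step at which a new random stimulus is presented. Given the past
and $\xi_t^1=i$, the synapses are updated independently, and a weight $x$ is
followed by the weight $1$ with probability $\phi_i(x)$, where
\[
\phi_0(x)=\Lambda_0x,\qquad \phi_1(x)=\Lambda_1x+fq^+ .
\]
By the definition of $\mu$, for both values of $i$,
\[
\phi_i(x)-\mu=\Lambda_i(x-\mu)+q_{01}\mu\,(i-f).
\]
Also $\Pi_{t+1}=\Lambda_i\Pi_t$. Hence the $Z_{t+1}^j$ are conditionally
independent, with conditional means $\Lambda_iZ_t^j+q_{01}\mu(i-f)$. Now
$\xi_t^1$ is independent of the past and has mean $f$. It follows that
$\E_yZ_{t+1}^j=\lambda_1\E_yZ_t^j$ and, if $Z_t^j$ and $Z_t^k$ have mean zero,
that
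\begin{equation}\label{eq:rec}
\E_y[Z_{t+1}^jZ_{t+1}^k]=\lambda_2\,\E_y[Z_t^jZ_t^k]+(1-\lambda_2)\sigma^2 .
\end{equation}
So the statement passes from $t$ to $t+1$, and it remains to check it at
$t=1$.

The same computation applies to the stationary weights, with $0$ in place of
$s_y$. As $\lambda_1,\lambda_2<1$, it shows that they have mean $\mu$ and
pairwise covariance $\sigma^2$. Learning then overwrites each $X^j$ by $y$,
independently, with a probability $p$ equal to $m$ if $y=1$ and to
$1-(1-q_{01})^r$ if $y=0$. The mean becomes $\mu+p(y-\mu)=\mu+s_y$ and the
covariance becomes $(1-p)^2\sigma^2$. Since $\Pi_1=1$, this is the statement
at $t=1$.
\end{proof}

\begin{proposition}\label{prop:L2}
For $y\in\{0,1\}$ and all $t\ge1$,
\[
\E_y\Big[\Big(\frac{h_t}n-\mu-s_y\Pi_t\Big)^2\Big]\le\eps^2 .
\]
\end{proposition}
\begin{proof}
Given $(X,\Pi)$, the variable $h_t-n(\mu+s_y\Pi_t)$ has mean $f\sum_jZ_t^j$
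and variance at most $Nf(1-f)$. Moreover $|Z_t^j|\le1$, because
$\mu+s_y\Pi_t$ lies between $\mu$ and $y$. By Lemma~\ref{lem:pair}, the second
moment of this variable is at most
\[
Nf(1-f)+f^2(N+N^2\sigma^2)=n+n^2\sigma^2.\qedhere
\]
\end{proof}

\subsection{Main results}

\subsubsection*{Memory lifetime}
The first theorem holds for every network size and all parameters.

\begin{theorem}\label{thm:finite}
Let $\delta\in(0,1)$ and put
\[
w=\eps\sqrt{2/\delta},\qquad \theta=\lfloor n(\mu+w)\rfloor,\qquad
k_t=\big\lfloor ft+\sqrt{2ft/\delta}\big\rfloor .
\]
Let $T$ be the largest integer $t\ge1$ such that
\begin{equation}\label{eq:T}
m(1-\mu)\,\Lambda_0^{\,t}\,\Lambda_1^{k_t}\ge2w,
\end{equation}
with $T=0$ if there is none. Then
$p_e^0(t,\theta)\vee p_e^1(t,\theta)<\delta$ for all $1\le t\le T$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:L2} and Chebyshev's inequality, the event
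\[
B_y=\big\{|h_t/n-\mu-s_y\Pi_t|\ge w\big\}
\]
satisfies $\PP_y(B_y)\le\delta/2$. Since $s_0\le0$, the event $h_t>\theta$
implies $B_0$. This bounds $p_e^0$.

Next, $S=\xi_1^1+\dots+\xi_{t-1}^1$ has mean and variance less than $ft$, so
$\PP_1(S>k_t)<\delta/2$ by the same inequality. The left side of \eqref{eq:T}
is nonincreasing in $t$. Thus, if $t\le T$ and $S\le k_t$,
\[
s_1\Pi_t=s_1\Lambda_0^{t-1-S}\Lambda_1^S\ge
s_1\Lambda_0^{\,t}\Lambda_1^{k_t}\ge2w,
\]
and then $h_t\le\theta$ implies $B_1$. Hence $p_e^1<\delta$.
\end{proof}

The threshold $\theta$ does not depend on $r$. If $T\ge1$, then \eqref{eq:T}
gives $\mu+w<1$, so that $\theta\in\{0,\dots,N\}$ and $t_*>T$. It remains to
see that $T$ is large.

\begin{theorem}\label{thm:main}
Assume \ref{A2}. Suppose that $q_{01}\in(0,1]$ and $q_{10}\in[0,1]$ are fixed,
or that they satisfy \ref{A3}. Then, for all $\delta\in(0,1)$ and $r\ge1$,
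there is $N(\delta,r)$ such that
\[
T\ge\Big\lfloor\frac\delta{4f}\Big\rfloor\ge1
\qquad\text{for all }N\ge N(\delta,r).
\]
Moreover, unless $q_{10}$ is fixed at $1$,
\begin{equation}\label{eq:gamma}
T\ge(1-o(1))\,\frac{\log(1/\eps)}\gamma,\qquad\text{where }\
\gamma=-\log\Lambda_0-f\log\Lambda_1 .
\end{equation}
\end{theorem}
\begin{proof}
In both cases $\limsup\mu<1$, and $\eps\to0$ by \eqref{eq:sigma}. If
$t\le\delta/(4f)$, then $k_t\le\lfloor1/4+\sqrt{1/2}\rfloor=0$ and
$\Lambda_0^t\ge1-ft\ge3/4$. So \eqref{eq:T} holds for these $t$ when $N$ is
large.

Unless $q_{10}$ is fixed at $1$, $|\log\Lambda_1|$ is bounded for large $N$.
Since $f|\log\Lambda_1|\le\gamma$,
\[
-\log\big(\Lambda_0^{\,t}\Lambda_1^{k_t}\big)\le
\gamma t+|\log\Lambda_1|\sqrt{2ft/\delta}=\gamma t+O(\sqrt{\gamma t}).
\]
Condition \eqref{eq:T} asks that the left side be at most
$\log(s_1/(2w))=\log(1/\eps)+O(1)$. For each fixed $c<1$ and large $N$, it
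therefore holds whenever $\gamma t\le c\log(1/\eps)$.
\end{proof}

This completes the proof of the main results. For fixed parameters,
Theorems~\ref{thm:finite} and~\ref{thm:main} give Theorem~3.15 of \cite{H}.

\begin{remark}\label{rem:orders}
For fixed parameters with $q_{10}<1$, \eqref{eq:sigma} gives $\sigma=O(f)$,
and \eqref{eq:gamma} yields
\begin{equation}\label{eq:fixed}
T\ge(1-o(1))\,\frac{\log(\sqrt n\wedge f^{-1})}
{f\,\big(q_{01}-\log(1-q_{10})\big)} .
\end{equation}
Under \ref{A3}, we have $\gamma\sim-\log\lambda_1\sim f^2(q^++a_N+b_N)$ and
$\sigma^2=O(f)$, so that
\begin{equation}\label{eq:scaled}
T\ge(1-o(1))\,\frac{\log(n\wedge f^{-1})}{2f^2(q^++a_N+b_N)} .
\end{equation}
For bounded $a_N$ and $b_N$, this exceeds the order $1/f^2$ in Theorem~3.18
of \cite{H}. It holds for every $r$, whereas that theorem takes $r$ large.
\end{remark}

\subsubsection*{Comparison with the earlier explicit bounds}
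We now check that nothing in the explicit statements of \cite{H} has been
lost. They involve
\[
M=\frac{fq^+}{1-\Lambda_1},\qquad
M_\delta=\mu+\sigma\sqrt{\frac2{(1-f)\delta}}
\]
($M$ is his $M_\infty$) and, when $\Lambda_0>\Lambda_1$,
\[
x_c=\frac{fq^+}{\Lambda_0-\Lambda_1},\qquad
t_c=\min\{t\ge1:\ M+(m-M)\Lambda_1^{t-1}\le x_c\}.
\]
His Theorem~3.18, whose hypotheses include $na_N\to\infty$, gives a lifetime
of the form $t_c+\lfloor\log C/\log\Lambda_0\rfloor$ with $C\in(0,1)$. The term
$t_c$ turns out to be negligible.

\begin{corollary}\label{cor:tc}
Assume \ref{A2}, \ref{A3} and $na_N\to\infty$. Then $t_c=o(T)$. In particular,
fix any $c>0$ and let $C=\exp(-ca_N/(q^++a_N+b_N))$. For large $N$,
\[
T\ge t_c+\Big\lfloor\frac{\log C}{\log\Lambda_0}\Big\rfloor,
\qquad\text{and}\qquad
\frac{\log C}{\log\Lambda_0}\sim\frac c{f^2(q^++a_N+b_N)} .
\]
\end{corollary}

\begin{remark}
The bound \eqref{eq:gamma} also covers the seven regimes in Table~1 of
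\cite{H}. The entries in rows 2, 3, 5, 6 and 7 are $O(1/\gamma)$, hence
$o(T)$. In rows 1 and 4, $a_N\to\infty$ and $b_N=o(a_N)$, and the entries are
at most $(\frac12+o(1))\log(n\wedge a_N)/\gamma$ in absolute value. There
$\eps^2\le1/n+O(a_N^{-2})$ by \eqref{eq:sigma}, so \eqref{eq:gamma} is
asymptotically at least as large.
\end{remark}

The closed formulas of \cite{H} also make sense at finite $N$. Replacing
Chebyshev's inequality by Chernoff's for the sum over $j$ recovers them with
their constants.

\begin{proposition}\label{prop:closed}
Let $\delta\in(0,1)$, $\ell=\log(1/\delta)$, $L=\log(2/\delta)$ and
$\Phi(x)=(\sqrt x+\sqrt{2L})^2+\frac32\ell$. Suppose that the integer
$\hat t\ge1$ satisfies one of the following conditions:
\begin{enumerate}[label=(\alph*)]
\item $\Lambda_0>\Lambda_1$ and
$(m-M)\Lambda_1^{\hat t-1}\ge\dfrac{2\sqrt{2LnM}+4L}n\vee(x_c-M)$;
\item $q_{10}=0$ and $nm\Lambda_0^{\hat t-1}\ge\Phi(nM_\delta)$;
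\item $\Lambda_0>\Lambda_1$, $\hat t\ge t_c$ and
$\Lambda_0^{\hat t-t_c}\ge
\dfrac{\sqrt{nM_\delta}+2\sqrt L}{\sqrt{n(m\wedge M)}}$.
\end{enumerate}
Then one threshold in $\{0,\dots,N\}$, independent of $r$, keeps both errors
below $\delta$ for all $1\le t\le\hat t$.
\end{proposition}

Solving (a) and (b) for $\hat t$ gives the two formulas of Remark~3.17 of
\cite{H}. Solving (c) gives the formula of his Theorem~3.18, with the value of
$C$ chosen in its proof. Corollary~\ref{cor:tc} and
Proposition~\ref{prop:closed} are proved in Appendices~\ref{app:tc}
and~\ref{app:closed}.

\begin{remark}\label{rem:corrections}
Two details of the printed statements need correction, as shown in
Appendix~\ref{app:corrections}. First, the formula for $q_{10}=0$ in
Remark~3.17 omits the factor $m$ in (b), and can fail without it. Second,
Theorem~3.18 adds that $\log C/f\to+\infty$, which is impossible for $C<1$.
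With the sign reversed, this holds in Corollary~\ref{cor:tc} whenever
$f=o\big(a_N/(q^++a_N+b_N)\big)$. It cannot hold for all the sequences allowed
in \cite{H}.
\end{remark}

\section{Discussion}\label{sec:discussion}
The current fluctuates for two reasons. One is a noise of size at most
$n\eps$, present also at equilibrium. The other is the randomness of the trace
$ns_y\Pi_t$. The variance of $h_t$ adds the two together. For fixed
$q_{10}>0$ and $y=1$, the second dominates at times of order $1/f$, because
each activation of neuron $1$ multiplies the trace by about $1-q_{10}$. Yet it
causes no error as long as the trace stays above the noise. The random
centring separates the two effects, and this is why two moments suffice.

The shorter proof also gives longer lifetimes. For fixed $q_{10}>0$, the bound
of \cite{H} is $O(\log(1/f))$, since it allows neuron $1$ to be active at every
step, while ours is at least of order $1/f$. Under \ref{A3}, the rate in
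\eqref{eq:gamma} is equivalent to $-\log\lambda_1$. In this regime we thus
obtain a bound with $\lambda_1$ in place of $\Lambda_0$, as conjectured in
Section~5 of \cite{H}.

Chebyshev's inequality has a cost. Theorem~\ref{thm:finite} is empty unless
$n>8/\delta$, whereas the closed formulas can apply with $n$ of order
$\log(1/\delta)$. Also, for fixed parameters with $q_{10}=0$, \eqref{eq:fixed}
has the same order as condition (b), but its constant may be smaller by a
factor of up to $2$. In these two situations Proposition~\ref{prop:closed} is
the better statement.

\section*{Appendix}
\appendix
\section{Proofs}\label{app}

\subsection{Proof of Corollary~\ref{cor:tc}}\label{app:tc}
\begin{proof}
Let $z=(1-\Lambda_0)/(1-\Lambda_1)=Mq_{01}/q^+$, which tends to $0$. For large
$N$ we have $\Lambda_0>\Lambda_1$ and $x_c-M=Mz/(1-z)\ge z^2$. Therefore
$t_c\le2+2\log(1/z)/(1-\Lambda_1)$. As $\gamma\sim(1-\Lambda_1)(z+f)$,
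\[
\gamma t_c=o(1)+O\big(f\log(1/z)\big).
\]
By \eqref{eq:sigma}, $\eps^2\le1/n+a_Nf=o(a_N)$, so that
$z\ge a_Nf^2\ge\eps^2f^2$ for large $N$. Hence
$\gamma t_c=o(\log(1/\eps))$, and $t_c=o(T)$ by \eqref{eq:gamma}. The rest
follows from $\log\Lambda_0\sim-a_Nf^2$ and \eqref{eq:scaled}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:closed}}\label{app:closed}
Here we follow the final estimates of \cite{H}, in particular his worst-case
sequence $(v_t)$. The Binomial mixture, which is due to \cite{AH} for
$q_{10}=0$ and $r=1$, is obtained directly by conditioning.

We use two classical bounds (\cite{C}, \cite{O}). If $S$ is Binomial with mean
$v>0$, then
\begin{equation}\label{eq:tails}
\PP\big(\sqrt S\ge\sqrt v+\sqrt{L/2}\big)\le e^{-L},\qquad
\PP(S\le x)\le e^{-(v-x)^2/(2v)}\quad(0\le x\le v).
\end{equation}
Indeed, $\log\E e^{z(S-v)}\le v(e^z-1-z)$, which is at most $vz^2/(2-z)$ for
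$0\le z<2$ and at most $vz^2/2$ for $z\le0$. Apply Markov's inequality with
$z=2c/(1+c)$, where $c=\sqrt{L/(2v)}$, and then with $z=(x-v)/v$.

\begin{proof}
Realise the invariant law by an infinite past of stimuli, and condition on all
the responses of neuron $1$. The $X_t^j$ are then independent Bernoulli
variables with a common parameter $Y_t$, so $h_t$ has conditional law
$\Bin(N,fY_t)$. Outside the learning phase,
$Y_{t+1}=\phi_{\xi_t^1}(Y_t)$. Put
\[
U=n(M\wedge M_\delta),\qquad \tau=\big(\sqrt U+\sqrt{L/2}\big)^2,
\qquad V=\Phi(U),
\]
and take the threshold $\lfloor\tau\rfloor$.

\smallskip\noindent\textbf{1. The error $p_e^0$.}
We have $\phi_i(x)-M\le\Lambda_i(x-M)$ for both $i$. Iterating from the remote
past gives $Y_{-r+1}\le M$. For $y=0$, learning lowers $Y$, so $Y_t\le M$ for
all $t\ge1$. By conditional independence and Lemma~\ref{lem:pair},
\[
\E_0\big[(Y_t-\mu-s_0\Pi_t)^2\big]=\E_0[Z_t^2Z_t^3]\le\sigma^2,
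\]
where the superscripts on $Z$ denote synapses $2$ and $3$. As $s_0\le0$,
Chebyshev's inequality gives $\PP_0(nY_t>U)<\delta/2$. By \eqref{eq:tails},
$p_e^0<\delta/2+e^{-L}=\delta$.

\smallskip\noindent\textbf{2. The error $p_e^1$.}
For $y=1$ we have $Y_1\ge m$. The maps $\phi_i$ are nondecreasing, so
$Y_t\ge v_t$, where $v_1=m$ and $v_{t+1}=\phi_0(v_t)\wedge\phi_1(v_t)\le v_t$.
If $\Lambda_0>\Lambda_1$, this minimum is given by $\phi_1$ above $x_c$ and by
$\phi_0$ below $x_c$. If $q_{10}=0$, it is always given by $\phi_0$. In
particular $v_{t_c}\ge m\wedge M$ when $\Lambda_0>\Lambda_1$. Conditions (a),
(b) and (c) give respectively
\begin{align*}
nv_{\hat t}&=nM+n(m-M)\Lambda_1^{\hat t-1}
\ge nM+2\sqrt{2LnM}+4L\ge\Phi(nM),\\
nv_{\hat t}&=nm\Lambda_0^{\hat t-1}\ge\Phi(nM_\delta),\\
nv_{\hat t}&=nv_{t_c}\Lambda_0^{\hat t-t_c}
\ge n(m\wedge M)\Lambda_0^{2(\hat t-t_c)}
\ge\big(\sqrt{nM_\delta}+2\sqrt L\big)^2\ge\Phi(nM_\delta).
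\end{align*}
In each case $nY_t\ge V$ for $1\le t\le\hat t$. Finally
$V-\tau=\sqrt{2UL}+\frac32(L+\ell)$, and since $L>\ell$,
\[
(V-\tau)^2>2U\ell+4\ell\sqrt{2UL}+4L\ell+3\ell^2=2\ell V .
\]
The function $v\mapsto(v-\tau)^2/v$ increases for $v\ge\tau$, so
\eqref{eq:tails} gives $p_e^1<e^{-\ell}=\delta$. This also forces
$\lfloor\tau\rfloor<N$.
\end{proof}

\subsection{Proof of Remark~\ref{rem:corrections}}\label{app:corrections}
\begin{proof}
For the first point, take $r=1$, $q_{10}=0$, $q_{01}=q^+$ fixed and
$f=N^{-2/3}$. Then $\Lambda_0=\Lambda_1$ and $nM_\delta\to0$. At the time
$\hat t$ given by the formula without $m$, we have
$n\Lambda_0^{\hat t-1}\to\Phi(0)$. Lemma~\ref{lem:pair} then gives
$\E_1h_{\hat t}\to q^+\Phi(0)$. For every threshold $\theta\ge0$,
\[
p_e^1(\hat t,\theta)\ge\PP_1(h_{\hat t}=0)\ge1-\E_1h_{\hat t},
\]
which exceeds $\delta$ if $q^+$ is small and $N$ is large.

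For the second point, run the experiments $y=0$ and $y=1$ with all other
randomness shared. The two currents can differ only through synapses with
$\xi_0^j=1$ that have not been overwritten since time $1$. Their expected
number is $n\lambda_1^{t-1}$, so
$p_e^0+p_e^1\ge1-n\lambda_1^{t-1}$ for every threshold. Take $f=N^{-1/4}$,
$a_N=f^2$ and $b_N=1$, which satisfy Assumption~2.6.3 of \cite{H}. For
$\delta<1/2$, one of the errors exceeds $\delta$ by a time
$O(f^{-2}\log N)$. But $|\log C|/f\to\infty$ would make
$\log C/\log\Lambda_0$ larger than $f^{-3}$ for large $N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Amit and Fusi, 1994]{AF}
Amit, D.~J. and Fusi, S. (1994).
Learning in neural networks with material synapses.
\emph{Neural Computation}, 6(5):957--982.

\bibitem[Amit and Huang, 2010]{AH}
Amit, Y. and Huang, Y. (2010).
Precise capacity analysis in binary networks with multiple coding level
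inputs.
\emph{Neural Computation}, 22(3):660--688.

\bibitem[Chernoff, 1952]{C}
Chernoff, H. (1952).
A measure of asymptotic efficiency for tests of a hypothesis based on the sum
of observations.
\emph{Annals of Mathematical Statistics}, 23:493--507.

\bibitem[Diaconis and Freedman, 1999]{DF}
Diaconis, P. and Freedman, D. (1999).
Iterated random functions.
\emph{SIAM Review}, 41(1):45--76.

\bibitem[Dubreuil et al., 2014]{DAB}
Dubreuil, A.~M., Amit, Y., and Brunel, N. (2014).
Memory capacity of networks with stochastic binary synapses.
\emph{PLoS Computational Biology}, 10(8):e1003727.

\bibitem[Helson, 2020]{H}
Helson, P. (2020).
A mathematical analysis of memory lifetime in a simple network model of
memory.
arXiv:1910.04993. Statement numbers refer to the version dated June 11, 2020.

\bibitem[Okamoto, 1959]{O}
Okamoto, M. (1959).
Some inequalities relating to the partial sum of binomial probabilities.
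\emph{Annals of the Institute of Statistical Mathematics}, 10:29--35.

\bibitem[Romani et al., 2008]{RAA}
Romani, S., Amit, D.~J., and Amit, Y. (2008).
Optimizing one-shot learning with binary synapses.
\emph{Neural Computation}, 20(8):1928--1950.

\end{thebibliography}
\end{document}
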